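# Private Poisson Codes via a Change of Target: A Short Proof of the Step-Limited PPR Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson private representation (PPR) compresses the output of a privacy mechanism while keeping a local differential privacy guarantee. Flamich, Güner, Liu and Gündüz (2026) showed that when PPR is stopped after $n$ candidates, it remains private, has a short codelength and is accurate in total variation. Their argument imports its hardest step, a bound on the logarithm of the selected index, from a fractional-moment calculation of Liu et al. (2024).

We give a short, self-contained proof of the whole theorem. The key observation is that PPR is the ordinary, non-private Poisson functional representation, run on a target with one extra gamma-distributed coordinate. Exactness and the index bound follow together, and the cost of privacy becomes a single relative entropy that takes one line to estimate. The proof also improves the constant: at $\alpha=2$, the overhead in the theorem falls from about $3.66$ bits to below $1.6$ bits.

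## 1. Introduction

A user who randomizes sensitive data must still transmit the result, which can be expensive. Stochastic codes reduce this cost. The user and the receiver share a list of random candidates, and the user sends only the index of one of them. However, the receiver now sees both the list and the index, so the choice of index must itself be private.

PPR (Liu et al., 2024) achieves this by adding private noise to the selection rule of the Poisson functional representation (PFR; Li & El Gamal, 2018). To use it for image compression, Flamich et al. (2026) restrict the search to $n$ candidates. Their main result, Theorem 3.1, bounds the privacy loss, codelength and sampling error of this *step-limited* code.

The last two guarantees rest on two facts about the index $K$ of unrestricted PPR with target $P$, proposal $Q$ and parameter $\alpha>1$. First, the selected candidate has distribution $P$. Second,

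$$
\mathbb E[\log K]\le D_{\mathrm{KL}}[P\,\|\,Q]+\frac{\log 3.56}{\min\{(\alpha-1)/2,\,1\}}. \tag{1}
$$

Both are quoted from Liu et al. (2024), who prove them separately in their Appendices A and F. Their proof of (1), which also appears in Liu (2025), is the only one we know of. It transforms a three-dimensional Poisson intensity by repeated use of the mapping theorem and computes a conditional moment of order $\eta$ of the selected arrival time. This leads to the overhead

$$
\inf_{\eta\in(0,1]\cap(0,\alpha-1)}\ \frac1\eta\log\left(\frac{\Gamma(1-\frac{\eta+1}{\alpha})\,\Gamma(\eta+1)}{\Gamma(1-\frac1\alpha)^{\eta+1}}+1\right),
$$

from which (1) follows by choosing $\eta$ and estimating the gamma functions.

We show that this calculation can be avoided. Although PPR was introduced as a generalization of PFR, it is also a special case of it:

> PPR with target $P$ and proposal $Q$ selects the same index as PFR with target $P\otimes\mathrm{Gamma}(1-1/\alpha)$ and proposal $Q\otimes\mathrm{Exp}(1)$.

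Our contributions are the following:

- In Section 3, we prove the theorem of Flamich et al. (2026) from this identity, with a smaller constant. The proof needs no transformed intensities, fractional moments, auxiliary exponent or separate exactness argument. It uses no earlier result about PPR, and the one fact it needs about PFR is proved in Section 2.3.
- In Appendix A, we show that the same identity determines $\mathbb E[\log K]$ to within $2.45$ bits, uniformly in $P$, $Q$ and $\alpha$.

### 1.1. Notation

Logarithms written $\log$ and relative entropies $D_{\mathrm{KL}}$ are in base 2, while $\ln$ is the natural logarithm. We set $D_{\mathrm{TV}}[P\,\|\,Q]=\sup_E|P(E)-Q(E)|$, write $|s|$ for the length of a string, and take $t/0=\infty$ for $t>0$.

The distribution $\mathrm{Gamma}(a)$ has density $v^{a-1}e^{-v}/\Gamma(a)$ on $(0,\infty)$. The digamma function $\psi=(\ln\Gamma)'$ is increasing on $(0,\infty)$ and satisfies $\psi(a+1)=\psi(a)+1/a$. Differentiating the integral that defines $\Gamma$ shows that $\psi(a)$ is the mean of $\ln v$ under $\mathrm{Gamma}(a)$.

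Throughout, $T_1<T_2<\cdots$ are the arrival times of a unit-rate Poisson process on $(0,\infty)$.

## 2. Background

### 2.1. Local Differential Privacy

A mechanism assigns an output distribution $P_x$ to each input $x$. It is *$\epsilon$-locally differentially private* ($\epsilon$-LDP) if $P_x(E)\le e^\epsilon P_{x'}(E)$ for all inputs $x,x'$ and all events $E$.

We fix such a mechanism and a proposal distribution $Q$ with $P_x\ll Q$ for every $x$. The densities $r_x=dP_x/dQ$ then satisfy

$$
e^{-\epsilon}r_{x'}\le r_x\le e^{\epsilon}r_{x'}\qquad Q\text{-almost everywhere}. \tag{2}
$$

### 2.2. The Poisson Private Representation

**Definition 1** (PPR; Liu et al., 2024). Let $\alpha>1$. Take i.i.d. candidates $M_k\sim Q$ and i.i.d. noise variables $V_k\sim\mathrm{Exp}(1)$, with the sequences $(M_k)$, $(V_k)$ and $(T_k)$ independent. Both parties know $Z=\{(M_k,T_k)\}_{k\ge1}$, and only the encoder knows $V=\{V_k\}_{k\ge1}$. On input $x$, the encoder selects

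$$
K=\operatorname*{arg\,min}_{k\ge1}S_k,\qquad S_k=V_k\left(\frac{T_k}{r_x(M_k)}\right)^{\alpha}, \tag{3}
$$

and the decoder outputs $M_K$.

As in Li & El Gamal (2018) and Liu et al. (2024), the index is sent with a code for a zeta distribution. For a tuning parameter $L>0$, let $p_L(k)=k^{-1-1/L}/C_L$. Comparison with an integral shows that the normalizing constant satisfies $L\le C_L\le L+1$.

Let $\zeta_L(k)$ consist of the first $\lceil-\log p_L(k)\rceil$ binary digits of $\sum_{j<k}p_L(j)$. This is Shannon's code, which is prefix-free because $p_L$ is decreasing. Its lengths satisfy

$$
|\zeta_L(k)|\le(1+1/L)\log k+\log(L+1)+1. \tag{4}
$$

### 2.3. The Poisson Functional Representation

The following property of PFR is standard. It goes back, with a larger constant, to Li & El Gamal (2018); see also Li & Anantharam (2021, Lemma 3) and Li (2024). We include a proof so that the entire argument can be checked here.

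Our only tool is the Mecke equation (Last & Penrose, 2017, Chapter 4), which Li (2026) also uses to study PFR. It says that for a Poisson process $\Pi$ with $\sigma$-finite intensity $\lambda$ and a measurable $f\ge0$,

$$
\mathbb E\sum_{p\in\Pi}f(p,\Pi\setminus\{p\})=\int\mathbb E[f(p,\Pi)]\,\lambda(dp).
$$

**Lemma 2.1.** *Let $\mu\ll\nu$ be probability measures on a space $\mathcal Y$, and let $g=d\mu/d\nu$. Let $Y_k\sim\nu$ be i.i.d. and independent of $(T_k)$. Then, almost surely, $T_k/g(Y_k)$ attains a finite minimum at a unique index $K$, and*

$$
Y_K\sim\mu,\qquad \mathbb E[\log K]\le D_{\mathrm{KL}}[\mu\,\|\,\nu]+1.
$$

*Proof.* The points $(T_k,Y_k)$ form a Poisson process $\Pi$ with intensity $dt\,\nu(dy)$. For a point $(t,y)$ with $g(y)>0$, the locations that beat or tie it form the set

$$
B=\{(s,z):0<s\le t\,g(z)/g(y)\},
$$

which has measure $t/g(y)$. Let $N_{t,y}$ count the points of $\Pi$ that arrive before time $t$ and lie outside $B$. This count has mean at most $t$ and is independent of the count in $B$.

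A point $(t,y)$ of $\Pi$ with $g(y)>0$ is the unique minimizer exactly when no other point lies in $B$. In that case its index is $1+N_{t,y}$. Hence, for measurable $\varphi\ge0$, the Mecke equation gives

$$
\mathbb E[\varphi(Y_K,K);\,K\text{ exists}]
=\int_{g>0}\int_0^\infty e^{-t/g(y)}\,\mathbb E[\varphi(y,1+N_{t,y})]\,dt\,\nu(dy).
$$

For $\varphi=\mathbf 1[y\in E]$, the right side is $\int_E g\,d\nu=\mu(E)$. Thus $K$ exists almost surely and $Y_K\sim\mu$.

For $\varphi=\log k$, we apply Jensen's inequality to $N_{t,y}$ and then to the exponential density $e^{-t/g(y)}/g(y)$, whose mean is $g(y)$. This gives

$$
\mathbb E[\log K]\le\int\log(1+g)\,d\mu=D_{\mathrm{KL}}[\mu\,\|\,\nu]+\int\log(1+1/g)\,d\mu.
$$

Since $\int g^{-1}d\mu=\nu(g>0)\le1$, Jensen's inequality bounds the last integral by $\log2=1$. $\square$

## 3. Step-Limited PPR

We now turn to the code with a finite budget. Its construction follows the truncation strategy of Flamich & Wells (2024).

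**Definition 2** (Step-limited PPR; Flamich et al., 2026). In the setting of Definition 1, fix $n\in\mathbb N$ and $L>0$. Let $K_n$ be the smallest index minimizing $S_k$ over $1\le k\le n$. The encoder sends $\mathrm{enc}_n^\alpha(x,Z,V)=\zeta_L(K_n)$. The decoder outputs $M_{K_n}$, whose distribution we call $Q_x^{(n)}$.

Flamich et al. leave the tuning of the zeta code implicit and refer to Liu et al. (2024), who match it to the size of $\mathbb E[\log K]$. We display $L$ and give a bound for every value of it. Appendix B shows that the tuning is necessary for (6).

**Theorem 3.1** (Flamich et al., 2026). *Let the mechanism be $\epsilon$-LDP, let $n\in\mathbb N$ and $\alpha>1$, and put*

$$
\ell_\alpha(x)=D_{\mathrm{KL}}[P_x\,\|\,Q]+\frac{\log3.56}{\min\{(\alpha-1)/2,\,1\}}.
$$

1. ***LDP guarantee:*** *For each fixed $L$, the message $\mathrm{enc}_n^\alpha(x,Z,V)$ is $2\alpha\epsilon$-LDP, even when it is released together with $Z$.*

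2. ***Codelength:*** *For every $x$ and every $L>0$,*
$$
\mathbb E|\mathrm{enc}_n^\alpha(x,Z,V)|\le(1+1/L)\,\ell_\alpha(x)+\log(L+1)+1. \tag{5}
$$
*In particular, if $\ell_\alpha(x)$ is finite, the code tuned to $L=\ell_\alpha(x)$ satisfies*
$$
\mathbb E|\mathrm{enc}_n^\alpha(x,Z,V)|\le\ell_\alpha(x)+\log(\ell_\alpha(x)+1)+2. \tag{6}
$$

3. ***Approximation quality:*** *If $\beta>0$ and $n\ge2^{\ell_\alpha(x)/\beta}$, then $D_{\mathrm{TV}}[Q_x^{(n)}\,\|\,P_x]\le\beta$.*

*Proof.* The first two steps are the new part of the argument, and replace the results imported from Liu et al. (2024). The last three follow the short deductions of Flamich et al. (2026).

**Change of target.** Fix $x$ and let $a=1-1/\alpha\in(0,1)$. Treat the private noise as part of the candidate by setting

$$
Y_k=(M_k,V_k),\qquad \nu=Q\otimes\mathrm{Exp}(1),\qquad \mu=P_x\otimes\mathrm{Gamma}(a).
$$

Then

$$
g(m,v)=\frac{d\mu}{d\nu}(m,v)=\frac{r_x(m)\,v^{-1/\alpha}}{\Gamma(a)},
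\qquad\text{so}\qquad
\frac{T_k}{g(Y_k)}=\Gamma(a)\,S_k^{1/\alpha}.
$$

The map $s\mapsto\Gamma(a)s^{1/\alpha}$ is strictly increasing, so the PPR index (3) is the index of Lemma 2.1. Since relative entropy is additive over products, the lemma gives

$$
M_K\sim P_x,\qquad \mathbb E[\log K]\le D_{\mathrm{KL}}[P_x\,\|\,Q]+d_\alpha+1, \tag{7}
$$

where $d_\alpha=D_{\mathrm{KL}}[\mathrm{Gamma}(a)\,\|\,\mathrm{Exp}(1)]$.

**The cost of the noise.** Using $\Gamma(1)=1$, and $\psi(u)\le\psi(a+1)=\psi(a)+1/a$ for $a\le u\le1$, we get

$$
d_\alpha\ln2=(a-1)\psi(a)-\ln\Gamma(a)=\int_a^1\big(\psi(u)-\psi(a)\big)\,du\le\frac{1-a}{a}=\frac1{\alpha-1}. \tag{8}
$$

Write $\theta=\min\{(\alpha-1)/2,1\}$. Then $1\le1/\theta$ and $1/(\alpha-1)\le1/(2\theta)$, so $d_\alpha+1\le\log(2\sqrt e)/\theta$. As $2\sqrt e<3.56$, we conclude that

$$
\mathbb E[\log K]\le\ell_\alpha(x). \tag{9}
$$

**LDP guarantee.** Fix $x,x'$ and put $w_k(x)=(r_x(M_k)/T_k)^\alpha$. By (2), almost surely each $w_k(x)$ is within a factor $e^{\alpha\epsilon}$ of $w_k(x')$. If the first $n$ weights all vanish, both inputs give $K_n=1$. Otherwise, given $Z$, the scores $S_k=V_k/w_k(x)$ are independent exponential variables with rates $w_k(x)$. Thus, for $k\le n$,

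$$
\mathbb P_x[K_n=k\mid Z]=\frac{w_k(x)}{\sum_{j\le n}w_j(x)}
\le\frac{e^{\alpha\epsilon}\,w_k(x')}{e^{-\alpha\epsilon}\sum_{j\le n}w_j(x')}
=e^{2\alpha\epsilon}\,\mathbb P_{x'}[K_n=k\mid Z].
$$

Neither the distribution of $Z$ nor the map $\zeta_L$ depends on the input, which proves the claim.

**Codelength.** If $K\le n$ then $K_n=K$, and otherwise $K_n\le n<K$. Hence $\mathbb E[\log K_n]\le\ell_\alpha(x)$ by (9). Taking expectations in (4) gives (5), and substituting $L=\ell_\alpha(x)$ gives (6).

**Approximation quality.** By (7), $M_K\sim P_x$, and the decoder outputs $M_K$ whenever $K\le n$. The coupling inequality, Markov's inequality and (9) therefore give

$$
D_{\mathrm{TV}}[Q_x^{(n)}\,\|\,P_x]\le\mathbb P[K>n]\le\frac{\mathbb E[\log K]}{\log n}\le\frac{\ell_\alpha(x)}{\log n}\le\beta.\qquad\square
$$

The quantity $\ell_\alpha(x)$ enters the proof only through (9). By (7), the theorem therefore remains true when $\ell_\alpha(x)$ is replaced throughout by the smaller quantity

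$$
\ell_\alpha^*(x)=D_{\mathrm{KL}}[P_x\,\|\,Q]+d_\alpha+1\ \le\ D_{\mathrm{KL}}[P_x\,\|\,Q]+\frac{\log e}{\alpha-1}+1.
$$

The experiments of Flamich et al. (2026) use $\alpha=2$. There, (8) gives $d_2+1\approx1.59$, compared with $2\log3.56\approx3.66$.

## 4. Discussion and Future Directions

We proved the step-limited PPR theorem by treating the encoder's noise as a second coordinate of the candidate. This view also explains the role of $\alpha$. The encoder simulates a $\mathrm{Gamma}(1-1/\alpha)$ variable that the decoder never reads, and pays $d_\alpha$ bits for it. The condition $\alpha>1$ is exactly what makes this distribution exist.

The change of target does not depend on the noise being exponential. It applies to any positive i.i.d. noise with $\mathbb E[V_1^{-1/\alpha}]<\infty$, with the gamma distribution replaced by the noise distribution reweighted by $v^{-1/\alpha}$. It would be interesting to know which noise minimizes the resulting relative entropy at a given privacy level.

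## Appendix A. Notes on the Sharpness of the Index Bound

Neither appendix is needed for Theorem 3.1. Here we combine the change of target with a standard counting argument; see Liu & Verdú (2018) for lower bounds of this kind.

In the setting of Lemma 2.1, we have $\mathbb P[K=k,\,Y_K\in E]\le\mathbb P[Y_k\in E]=\nu(E)$. Hence $\mathbb P[K=k\mid Y_K]\le1/g(Y_K)$ almost surely. Summing over $k\le u\,g(Y_K)$ gives $\mathbb P[K/g(Y_K)\le u]\le u$ for all $u>0$.

Thus $K/g(Y_K)$ stochastically dominates a uniform variable on $(0,1)$, whose logarithm has mean $-\log e$. It follows that $\mathbb E[\log K]\ge D_{\mathrm{KL}}[\mu\,\|\,\nu]-\log e$. Together with (7), this shows that when $D_{\mathrm{KL}}[P_x\,\|\,Q]$ is finite, the PPR index satisfies

$$
-\log e\ \le\ \mathbb E[\log K]-D_{\mathrm{KL}}[P_x\,\|\,Q]-d_\alpha\ \le\ 1. \tag{10}
$$

The gap between the two sides is $1+\log e<2.45$ bits.

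## Appendix B. Notes on Tuning the Zeta Code

In use, $L$ must be public and independent of the input. If $L$ is any finite upper bound on $\sup_x\ell_\alpha^*(x)$, then a single code has expected length at most $L+\log(L+1)+2$ on every input.

If the message length is delimited externally, the encoder can instead send the binary expansion of $K_n$ without its leading one. This code needs no tuning, and its expected length is at most $\ell_\alpha^*(x)$ for all $x$ simultaneously.

In general, however, a single zeta code cannot satisfy (6) at every input simultaneously. To see this, fix $\alpha$ and take

$$
Q=P_0=\mathrm{Bernoulli}(\delta),\qquad P_1=\mathrm{Bernoulli}(1-\delta),\qquad 0<\delta<1/2.
$$

This mechanism is $\epsilon$-LDP with $\epsilon=\ln((1-\delta)/\delta)$, and $D=D_{\mathrm{KL}}[P_1\,\|\,Q]\to\infty$ as $\delta\to0$.

Every codeword has length at least $\log C_L\ge\log L$. So (6) at $x=0$ forces $L\le L_0$, where $L_0$ depends only on $\alpha$. At $x=1$, we have $K_n\uparrow K$, so (10) and monotone convergence give $\mathbb E[\log K_n]\ge D-2$ for large $n$. The expected length is then at least $(1+1/L_0)(D-2)$. For small $\delta$, this exceeds the right side of (6), which is $D+O(\log D)$. Hence (6) must be read as a statement about the tuned code, as it is in Theorem 3.1 above.
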